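# Anchor-Free Topic Modeling: Spurious Optima and the Vocabulary Needed to Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinant minimization identifies correlated topics from word co-occurrences without anchor words. Its companion algorithm, AnchorFree, was reported to find the global optimum in every synthetic trial, and an explanation was left for future work. This paper analyzes the random topic matrices of those trials, with $F$ topics and $V$ words. For every vocabulary size between a fixed power of $F$ and $\exp(o(F/\log^2F))$, we prove that with high probability the criterion has at least $(\log F)^{F^2/5}$ spurious strict local optima, although the topics are identifiable. Each is a fixed point of AnchorFree and contains no topic resembling a true one. Consequently, on an open set of valid topic correlation matrices, the algorithm gets every topic wrong when run on exact data from its own initialization. Conversely, $e^{O(F)}$ words make it correct for every correlation matrix and every initialization. The vocabulary size beyond which AnchorFree is reliable in this sense is therefore $\exp(F^{1-o(1)})$.

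## 1 Introduction

A topic mining method needs two guarantees: its criterion should single out the true topics, and its algorithm should find them. Both are available when every topic has an anchor word [2]. Huang, Fu and Sidiropoulos [1] obtained the first without anchor words. They factor the word co-occurrence matrix so that the topic correlation matrix has the smallest determinant. This identifies any *sufficiently scattered* topic matrix, whatever the nonsingular correlation matrix may be.

The criterion is non-convex. It is handled in [1] by AnchorFree, which optimizes one topic at a time through linear programming. On random topic matrices this procedure recovered the truth in all reported trials, and the authors singled out that observation for further study. The criterion and the solver were later carried over to general nonnegative matrix factorization (NMF) [3]. Subsequent work has treated the verification of scattering [4], robustness to noise [5], and related volume criteria [6]. To our knowledge, the optimization landscape of the random model has not been determined.

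The natural guess is that spurious optima disappear once there are polynomially many words. This is what happens for smooth objectives in dictionary learning [7]. We show that the guess is wrong, and that nearly exponentially many words are needed.

**Contributions.** Our main result is that, for $F^{K_0}\le V\le\exp(o(F/\log^2F))$, the criterion has super-exponentially many spurious strict local optima. None of them can be escaped by exactly re-optimizing a topic. We deduce that the unmodified algorithm fails on an open set of identifiable topic models. We also show that an exponential vocabulary restores global convergence, so the upper end of the range is nearly optimal. The proof of the main result is a weighted second moment count over tuples of vertices of a high-dimensional random polytope.

## 2 Background

Let $C\in\mathbb R^{V\times F}$ be the word-topic matrix, with $C\ge0$ and $C^T\mathbf 1=\mathbf 1$. Let $E\succ0$ be the topic correlation matrix. We observe $P=CEC^T$, of rank $F$.

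**Assumption 1 (sufficiently scattered [1]).** Every $x$ with $Cx\ge0$ satisfies $\|x\|_2\le\mathbf 1^Tx$, with equality only for nonnegative multiples of the coordinate vectors $e_1,\dots,e_F$.

Write $P=BB^T$, where the columns of $B\in\mathbb R^{V\times F}$ are scaled eigenvectors in decreasing order of eigenvalue. The determinant criterion is equivalent to

$$\max_M\ |\det M|\quad\text{subject to}\quad BM\ge0,\quad M^TB^T\mathbf 1=\mathbf 1. \tag{1}$$

Under Assumption 1, every maximizer gives $BM=C$ up to the order of the columns [1, Theorem 1].

> **Algorithm 1: AnchorFree [1].** Start from $M=I$. For $f=1,\dots,F$, maximize $|\det M|$ over the $f$th column $x$, subject to $Bx\ge0$ and $\mathbf 1^TBx=1$. This takes two linear programs, one for each sign of the determinant. Repeat until a sweep changes nothing, and output $BM$.

We assume that the linear programs return vertices, and that after the first sweep a column is replaced only if $|\det M|$ strictly increases. These conventions matter only for Theorem 2.

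Similar updates are used for minimum-volume enclosing simplices [8], where sensitivity to initialization has been observed numerically [9]. Coordinate-wise maximizers of a determinant over a symmetric convex body are called Auerbach bases. A topological argument gives quadratically many of them in every body [10], but these need not be local maxima.

Our method draws on several earlier ideas. We count vertices through the constraints that define them, as in the theory of random polytopes [11]. Moment counts of critical points have been developed for smooth Gaussian landscapes [12, 13]. We weight the count as in [14], and we control overlaps with a measure that is spread in the sense of [15].

## 3 The Landscape of Anchor-Free Topic Mining

### 3.1 Problem Formulation

Since $B$ and $C$ have the same range, we may write $BM=CA$. Problem (1) then maximizes $|\det A|$ over matrices whose columns $a_f$ lie in the polytope

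$$Q=\{x:\ Cx\ge0,\ \mathbf 1^Tx=1\}.$$

The true topics correspond to $e_1,\dots,e_F\in Q$. Let $w_f^T$ be the $f$th row of $A^{-1}$. Replacing $a_f$ by $x$ multiplies $\det A$ by $w_f^Tx$.

We call $A$ a **trap** if it is nonsingular, has columns in $Q$, is not a permutation matrix, and satisfies

$$|w_f^Tx|<1\qquad\text{for all } f\text{ and all }x\in Q\setminus\{a_f\}.$$

A trap is relevant even though AnchorFree has a fixed initialization, because the starting point $M=I$ depends on $E$ when expressed in terms of $A$.

**Proposition 1.** *A trap $A$ is a strict local maximum of the criterion and a fixed point of AnchorFree. If also $(C^TC)^{-1}\mathbf 1>0$, there is a nonempty open set of matrices $E\succ0$ on which Algorithm 1 outputs $CA$. Up to scale, each such $E$ is the second moment matrix of a random vector of topic proportions.*

We study the following model. The synthetic topic matrices of [1] are the case $\theta=1/2$.

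**Assumption 2 (random topics).** Fix $\theta\in(0,1)$. The entries of $X\in\mathbb R^{V\times F}$ are independent. Each is zero with probability $1-\theta$, and is otherwise exponential with mean one. The matrix $C$ is $X$ with its columns scaled to sum to one.

"With high probability" means with probability tending to one as $F\to\infty$. Throughout, $K_0$ is a sufficiently large constant depending only on $\theta$.

**Lemma 1.** *Under Assumption 2 with $V\ge F^{K_0}$, with high probability $C$ is sufficiently scattered and $(C^TC)^{-1}\mathbf 1>0$. If also $\log V=o(F)$, then with high probability there are no anchor words.*

### 3.2 Traps in the Random Model

Our main result is the following.

**Theorem 1.** *Suppose that Assumption 2 holds, $V\ge F^{K_0}$ and $\log V=o(F/\log^2F)$. With high probability there are at least $(\log F)^{F^2/5}$ traps, distinct up to column permutation, each of which satisfies*

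$$\max_f\frac{\|a_f\|_\infty}{\|a_f\|_2}\le K\sqrt{\frac{\log F}{F}},\qquad |\det A|\le\Big(\frac{K}{\log V}\Big)^{F/2},$$

*where $K$ depends only on $\theta$.*

The first bound says that every recovered topic is a diffuse combination of the true ones. The second says that the objective is far below its global maximum, which is one. Combining the theorem with Proposition 1 and Lemma 1 gives:

**Corollary 1.** *In the setting of Theorem 1, the following holds with high probability. The criterion identifies $C$ for every $E\succ0$. Yet on a nonempty open set of valid correlation matrices $E$, AnchorFree applied to the exact matrix $P$ returns a trap of Theorem 1.*

The proofs are in the supplementary material. Informally, in diffuse directions $Q$ resembles a ball of radius about $(\log V)^{-1/2}$, and the determinant is nearly flat under rotations of an inscribed regular simplex. Each vertex in such a direction is determined by only $F-1$ words, however large $V$ is. The boundary therefore smooths out very slowly, and its roughness can hold all $F$ columns in place.

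The difficulty is that the columns must be held simultaneously, since each $w_f$ depends on all the other columns. We place a density on nearly orthogonal configurations and count the vertex tuples that are optimal for their own objectives. The weights make the expected count $1+o(1)$. A column at which two tuples are close inflates their correlation by at most $e^{O(F)}$, and the freedom to rotate outweighs this. The count therefore concentrates.

### 3.3 AnchorFree with an Exponential Vocabulary

The range of Theorem 1 cannot be extended much further.

**Theorem 2.** *Suppose that Assumption 2 holds and $V\ge F^3(1-\theta)^{-F/2}$. With high probability, AnchorFree terminates and returns $C$ up to column permutation, simultaneously for all $E\succ0$ and all nonsingular initial $M$.*

Let $V^*(F)$ be the vocabulary size beyond which, with probability at least $1/2$, AnchorFree is correct for every $E\succ0$. Corollary 1 and Theorem 2 give $\log V^*(F)=F^{1-o(1)}$.

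**Remark 1.** The results are asymptotic and $K_0$ is not optimized, so they do not conflict with the trials in [1], where $F\le30$. They concern correctness for all $E$, which is the form of the identifiability theorem. We do not bound the probability of failure for a random $E$ or a random start. Nor do we claim that the model is computationally hard: closely related models can be learned efficiently by moment methods [16].

## 4 Conclusion

On the standard random model, the determinant criterion keeps a vast number of spurious local optima until the vocabulary is almost exponential in the number of topics. A benign landscape therefore cannot be the general explanation for the empirical success of AnchorFree. It remains to treat vocabularies below $F^{K_0}$, to close the logarithmic gap in the exponent, and to analyze random starts.

---

# Supplementary Material

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Let $\mu$ be the law of a row $\xi$ of $X$, let $v=\theta(2-\theta)$ be the variance of an entry, and let $\eta=V^{-1/3}$. The positive constants $c,K$ may change from line to line, and $F$ is large. We use three standard facts.

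**(F1)** [17] Draw at least $K\varepsilon^{-1}F\log(2/\varepsilon)$ independent points from a law on $\mathbb R^F$, where $K$ is absolute. With probability at least $1-e^{-F}$, every halfspace of mass at least $\varepsilon$ contains one of them.

**(F2)** A centered variable with variance bounded below and fourth moment bounded above is at most $-c_1$ with probability at least $c_1$. Here $c_1>0$ depends only on the two bounds. This follows from Hölder's inequality.

**(F3)** [18] A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.

## A Proof of Proposition 1

The fixed point property is immediate. Since $Q$ is a polytope, there is $c>0$ such that $w_f^T\Delta_f\le-c\|\Delta_f\|$ whenever $a_f+\Delta_f\in Q$. Strict local optimality follows from

$$\log|\det(A+\Delta)|=\log|\det A|+\sum_fw_f^T\Delta_f+O(\|\Delta\|^2).$$

Let $G=C^TC$. Put $g_1=\mathbf 1+\varepsilon w_1$ and $g_f=w_f$ for $f\ge2$, where $0<\varepsilon<1$ is so small that $G^{-1}g_1>0$. These vectors are independent because $\sum_fw_f=\mathbf 1$.

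Apply Gram–Schmidt to $G^{-1}g_1,\dots,G^{-1}g_F$ in the inner product given by $G$. This gives $x_1>0$ and $x_2,\dots,x_F$, with the vectors $Cx_f$ orthogonal and $g_f^Tx_j=0$ for $j>f$. Shrink $x_2,\dots,x_F$ so that $\|Cx_f\|$ is strictly decreasing and $x_1\pm\sqrt{F-1}\,x_f>0$ for $f\ge2$.

Set $E=\sum_fx_fx_f^T$. This is the second moment matrix of the uniform law on those $2(F-1)$ positive vectors. After normalizing and reweighting them, it is a multiple of the second moment matrix of topic proportions. Algorithm 1 starts from the columns $\pm x_f$.

The first update maximizes $|g_1^Tx|=1+\varepsilon w_1^Tx$ over $Q$, and so returns $a_1$. Inductively, the objective of update $f\ge2$ annihilates $a_1,\dots,a_{f-1},x_{f+1},\dots,x_F$. It is therefore proportional to $w_f$, and the update returns $a_f$.

The eigenvalues are simple and each update has a unique optimal vertex, so the output is unchanged for nearby $E'$. Every nearby $E'$ equals $NEN^T$ with $N$ close to the identity, so it is again the second moment matrix of a positive vector. **Q.E.D.**

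## B Proof of Lemma 1

With high probability all column sums of $X$ are $(1+O(\eta))\theta V$. Then $Cx\ge0$ if and only if $Xx'\ge0$, where $x'_j=(1+O(\eta))x_j$ is the corresponding rescaling. By (F1), if $V\ge K\varepsilon^{-1}F\log(2/\varepsilon)$, then with high probability

$$Cx\ge0\ \Longrightarrow\ \mu\{\xi^Tx'<0\}<\varepsilon\qquad\text{for all }x. \tag{2}$$

By (F2) there is $c_2>0$, depending only on $\theta$, such that

$$z\ne0,\quad \mathbf 1^Tz\le c_2\|z\|\ \Longrightarrow\ \mu\{\xi^Tz'<0\}\ge c_2. \tag{3}$$

Let $\|x\|=1$ and $\mathbf 1^Tx\le1$, with $x\notin\{e_1,\dots,e_F\}$. By (2), it suffices to bound $\mu\{\xi^Tx'<0\}$ below by a constant.

For a small constant $\varrho$, obtain $z$ from $x$ by setting the entries larger than $\varrho$ to zero. The row $\xi$ vanishes on these coordinates with probability at least $(1-\theta)^{1/\varrho^2}$. Since $x_j\ge x_j^2$ on them, we have $\mathbf 1^Tz\le\|z\|^2$. Moreover $z\ne0$, because $z=0$ would force $x$ to be a coordinate vector. There are three cases.

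- If $\|z\|\le c_2$, apply (3).
- If $\|z\|>c_2$ and $\|z\|_\infty\le\varrho$, then $\xi^Tz'$ has mean at most $2$ and variance bounded below. For small $\varrho$, the Berry–Esseen theorem makes it negative with constant probability.
- If some $z_j<-\varrho$, the other terms of $\xi^Tz'$ have total mean at most $3$ and bounded variance. It suffices that $\xi_j$ exceed a large constant, which has constant probability.

This proves that $C$ is sufficiently scattered.

By Chebyshev's inequality, with high probability $\theta^2VC^TC=vI+\theta^2\mathbf 1\mathbf 1^T+O(\eta)$ entrywise. This gives $(C^TC)^{-1}\mathbf 1>0$. Finally, the expected number of anchor words is $VF\theta(1-\theta)^{F-1}$, which tends to zero if $\log V=o(F)$. **Q.E.D.**

## C Proof of Theorem 1

We choose constants in the following order: a small $\epsilon$, and then large $\Lambda,K_1,K_2,K_0$. The constants $c,K$ may depend on $\theta,\epsilon,\Lambda$, but not on $K_1,K_2,K_0$. Put

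$$d=F-1,\qquad r=K_1\sqrt{\log F},\qquad R=K_2\sqrt{\log F},\qquad \ell=\sqrt{(2/v)\log(V/F)}.$$

Taking $K_0$ large makes $R/\ell$ as small a constant as we wish and ensures $\eta F^{10}\to0$. Define

$$\psi(t)=\log\Big(1-\theta+\frac{\theta}{1+t}\Big),\qquad\Psi(y)=\sum_j\psi(y_j),\qquad d\mu_y=e^{-\xi^Ty-\Psi(y)}d\mu.$$

Under the probability law $\mu_y$ the coordinates are independent, and the $j$th is either zero or exponential with rate $1+y_j$. The mean is $m(y)=-\nabla\Psi(y)$. Note that

$$\psi'(0)=-\theta,\qquad\psi''(0)=v\le1,\qquad\psi'''(0)=-2\theta(3-3\theta+\theta^2)<0.$$

### C.1 A reference configuration

Every large odd integer $n$ is a sum of three primes of size $(1+o(1))n/3$ [19]. If $F$ is even, first subtract a prime of size $(1+o(1))F/4$. We can thus split $\{1,\dots,F\}$ into three or four blocks whose sizes are odd primes, each at least $F/5$.

Let $H=\mathbf 1^\perp$, and let $H_0\subset H$ consist of the vectors summing to zero on every block. Their orthogonal projectors are $\Pi$ and $\Pi_0$.

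On a block of size $p$, let $\chi$ be the matrix whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $p$. It has zero diagonal and $(p-1)/2$ entries of each sign in every column, and $\chi^T\chi=pI-\mathbf 1\mathbf 1^T$ [20]. The block diagonal matrix $U$ with blocks $\chi/\sqrt p+\mathbf 1\mathbf 1^T/p$ is therefore orthogonal and fixes $H_0^\perp$ pointwise.

For a block of size $p$ and a small $h>0$, define $t,t'$ by

$$\psi'(t+h)+\psi'(t-h)=-2\alpha,\qquad\alpha\tau=\beta ph^2, \tag{4}$$

where

$$\alpha=-\psi'(t'),\qquad\beta=\frac{\psi'(t+h)-\psi'(t-h)}{2h},\qquad\tau=pt+(F-p)t'.$$

After dividing the second equation by $F$, the Jacobian in $(t,t')$ at the origin has determinant $2v\theta$. The implicit function theorem gives a solution with

$$t,t'=O(h^2),\qquad t-t'\asymp h^2,\qquad\beta=v+O(h^2),\qquad\tau=(v/\theta+O(h^2))ph^2.$$

The estimate on $t-t'$ uses $\psi'''(0)<0$.

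For $f$ in this block, let $\bar y_f$ equal $t$ on the block and $t'$ elsewhere. Put $\tau_f=\tau$, $\ell_f=h\sqrt p$ and $u_f=\ell_fU\Pi_0e_f$. The nonzero entries of $u_f$ are $\pm h$, in equal numbers. Hence $\Psi(\bar y_f+u_f)=\Psi(\bar y_f-u_f)=-(v/2+O(h+1/F))\ell_f^2$.

By continuity, we can choose $h$ for each block so that $\ell_f=(1+o(1))\ell$ and the first of the following identities holds. The second follows from (4).

$$\Psi(\bar y_f\pm u_f)=\log\frac{\Lambda F\ell}{V},\qquad m(\bar y_f\pm u_f)=\alpha\mathbf 1\mp\beta u_f+O(h^2)e_f. \tag{5}$$

We have $\tau_f\asymp\ell^2$ and $\|\bar y_f\|=O(h\ell)=o(\ell)$.

The matrix $T=[\bar y_1,\dots,\bar y_F]$ vanishes on $H_0$ and maps $H_0^\perp$ to itself. In the basis of block indicators, indexed by $k$, it is

$$\big(\operatorname{Diag}(t_k-t'_k)+\mathbf 1t'^T\big)\operatorname{Diag}(p_k).$$

The first factor has entries $O(\ell^2/F)$. Its determinant is $\prod_k(t_k-t_k')$ times

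$$1+\sum_k\frac{t_k'}{t_k-t_k'}=\sum_k\frac{\tau_k}{F(t_k-t_k')}\asymp1.$$

So $T$ is invertible on $H_0^\perp$, with $\|T^{-1}\|=O(\ell^{-2})$.

### C.2 A density on candidate configurations

Let $\mathcal N$ be the space of $F\times F$ matrices with columns in $H$. Let $\mathcal N_-$ consist of the skew-symmetric matrices with range in $H_0$, and let $\mathcal N_+$ be its orthogonal complement in $\mathcal N$. Then $\dim\mathcal N_-=(1/2-o(1))F^2$.

Multiply $\sqrt{1-s^2}-1$ by an even smooth cutoff that equals one on $[-s_0,s_0]$ and has scale $s_0$. The resulting function $\phi(s)=\int\hat\phi(x)e^{ixs}dx$ takes values in $[-1,0]$, and $\int|x\hat\phi(x)|dx=O(s_0)$. Fix $s_0$ so that this integral is at most $1/4$.

For $\Omega\in\mathcal N_-$, the matrix $\phi(i\Omega)$ is real, symmetric, and lies in $\mathcal N_+$. Duhamel's formula shows that $\Omega\mapsto\phi(i\Omega)$ is $1/4$-Lipschitz in every unitarily invariant norm. Put

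$$O=\Pi_0+\Omega+\phi(i\Omega).$$

If $\|\Omega\|\le s_0$, then $O$ acts on $H_0$ as the isometry $\Omega+\sqrt{I+\Omega^2}$.

Let $\Omega$ and $S$ be independent standard Gaussians on $\mathcal N_-$ and $\mathcal N_+$, multiplied by $R/(\ell\sqrt F)$ and $\epsilon/(\ell\sqrt F)$ respectively. Define

$$Y=T+U(O+S)\operatorname{Diag}(\ell_f).$$

Its columns $y_f$ lie in the affine spaces $\mathcal A_f=\{y:\mathbf 1^Ty=\tau_f\}$. The map $(\Omega,S)\mapsto O+S$ is a volume-preserving bijection onto $\mathcal N$. So the density of $Y$ on $\prod_f\mathcal A_f$ is

$$\nu(Y)=\nu_0\exp\Big(-\frac{F\ell^2}{2}\Big[\frac{\|\Omega\|_{\rm F}^2}{R^2}+\frac{\|S\|_{\rm F}^2}{\epsilon^2}\Big]\Big),\qquad\nu_0\le(K\sqrt F)^{Fd}R^{-\dim\mathcal N_-}. \tag{6}$$

Let $\zeta=K(\ell+R\sqrt{\log F})/\sqrt F$. The hypothesis on $V$ gives

$$\zeta R^2\to0,\qquad\zeta/\ell\le K\sqrt{\log F/F}. \tag{7}$$

Let $\mathcal G$ be the set of $Y$ for which

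$$\|\Omega\|\le\frac{5R}\ell,\qquad\|S\|\le\frac{5\epsilon}\ell,\qquad\max_f|\langle Oe_f,Se_f\rangle|\le\frac1{\ell^2},\qquad\max_{j,f}|Y_{jf}|\le\zeta.$$

Then $\nu(\mathcal G)\to1$. The first two conditions follow from the norm bound for Gaussian matrices. The third is a Gaussian tail bound given $\Omega$, since $F/\ell^2\gg\log F$. The fourth follows from Gaussian concentration: $O$ is Lipschitz in $\Omega$, and by orthogonal invariance its mean is $\gamma\Pi_0$ for some $\gamma\in[0,1]$.

**Lemma 2.** *(i) If $Y\in\mathcal G$ and the columns $\Delta_f\in H$ have norm at most one, then*

$$\nu(Y)\le\exp\Big(KF\sum_f\|\Delta_f\|\Big)\,\nu(Y+\Delta).$$

*(ii) For any set $J$ of columns and any fixed points $x_f$,*

$$\nu\{\|y_f-x_f\|\le2r\text{ for all }f\in J\}\le(Kr/R)^{|J|F/22}.$$

*Proof.* (i) Let $a=\sum_f\|\Delta_f\|$, so that $\|\Delta\|_*\le a$ and $\|\Delta\|_{\rm F}^2\le a$. The increments of $\Omega$ and $S$ have nuclear norm at most $Ka/\ell$ and squared Frobenius norm at most $Ka/\ell^2$. Insert them in (6), and bound the cross terms using the spectral norms in $\mathcal G$.

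(ii) Pass to a subset of $J$ of size $j$ with $|J|/11\le j\le F/10$. The Gram matrix of its vectors $\Pi_0e_f$ has eigenvalues in $[1/2,1]$. Let $\Pi_J$ project onto their span.

The matrices $\Omega\in\mathcal N_-$ with $(I-\Pi_J)\Omega(I-\Pi_J)=0$ form a space of dimension $n\ge jF/2$, on which $\|\Omega\Pi_J\|_{\rm F}\ge\|\Omega\|_{\rm F}/\sqrt2$. Condition on $S$ and on the component of $\Omega$ orthogonal to this space. Any two remaining values $\Omega,\Omega'$ in the event satisfy

$$\Big(\frac1{\sqrt2}-\frac14\Big)\|\Omega-\Omega'\|_{\rm F}\le\|(O-O')\Pi_J\|_{\rm F}\le K\sqrt j\,r/\ell.$$

A set of this diameter has Gaussian measure at most $\big(Kr\sqrt{jF}/(R\sqrt n)\big)^n$. ∎

For $Y\in\mathcal G$, the matrix $T+UO\operatorname{Diag}(\ell_f)$ respects the splitting $H_0^\perp\oplus H_0$. Its inverse has norm $(1+o(1))/\ell$, and it differs from $Y$ by at most $(5+o(1))\epsilon$ in norm. So $Y$ is invertible, and the two inverses differ by at most $6\epsilon/\ell^2$.

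In the rest of this proof, $w_f^T$ denotes the $f$th row of $Y^{-1}$, and $n_f=\ell_f^2\Pi w_f$. The preceding bound gives

$$\|n_f-(y_f-\bar y_f)\|\le13\epsilon. \tag{8}$$

The average of the columns of $Y$ in the block of $f$ is within $O(F^{-1/2})$ of $\bar y_f$, and $w_f$ takes the value $1/p$ there. Hence $w_f^T\bar y_f=O(1/(\ell\sqrt F))=o(\ell^{-2})$. We can therefore define two points of $\mathcal A_f$ by

$$y_f^+=y_f,\qquad y_f^-=\bar y_f-\rho_f(y_f-\bar y_f),\qquad w_f^Ty_f^\pm=\pm1,$$

with $\rho_f=1+o(\ell^{-2})$. We call the points $y_f^\pm$ arising from $Y\in\mathcal G$ *admissible*. All estimates below are uniform over them.

**Lemma 3.** *An admissible point $y=y_f^\pm$ satisfies $\|y\|_\infty=O(\zeta)$, $\|y\|=(1+o(1))\ell$, and*

$$\Big|\Psi(y)-\log\frac{\Lambda F\ell}V\Big|\le2,\qquad\|m(y)-\alpha\mathbf 1+\beta(y-\bar y_f)\|=o(1),\qquad m(y)^Ty=o(\ell).$$

*Proof.* Write $y=\bar y_f\pm u_f+\Delta$. By the definition of $\mathcal G$, we have $\Delta\in H$, $\|\Delta\|\le7R$, and $\big|\|y-\bar y_f\|^2-\|u_f\|^2\big|\le3$. The norm estimates follow.

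On the relevant interval, $\psi''=\beta+O(\zeta)$. Taylor's formula, (5) and (7) give the estimate on $m(y)$, and also

$$\Psi(y)-\Psi(\bar y_f\pm u_f)=\tfrac\beta2\big(\|y-\bar y_f\|^2-\|u_f\|^2\big)+o(1).$$

Finally, $m(y)^Ty=\alpha\tau_f-\beta\|y-\bar y_f\|^2-\beta\Delta^T\bar y_f+o(\ell)$. This is $o(\ell)$, because $\alpha\tau_f=\beta\ell_f^2$ and $Rh\to0$. ∎

Since $\|\Delta\|\le7R$, admissible points with different labels $(f,\pm)$ are at distance at least $\ell$, even if they come from different $Y$.

### C.3 Rows on a hyperplane

For each admissible $y$, split the coordinates into two sets $I_1,I_2$ with $\|y_{I_k}\|^2\ge\ell^2/3$, by a fixed measurable rule depending only on $y$. Call a row $\xi$ *regular for $y$* if

$$\sum_{j\in I_k:\ \xi_j>0}y_j^2\ge\theta\ell^2/10\qquad(k=1,2).$$

By (7) and Chernoff's bound, irregular rows have probability at most $e^{-cF/\log F}$ under both $\mu$ and $\mu_y$. This is smaller than every power of $1/V$.

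Let $\kappa_{y,s}$ be the measure $\delta(\xi^Ty-s)\,\mu(d\xi)$ restricted to regular rows. Explicitly, on the rows with support $I$, it is the density of $\mu$ times surface measure on the hyperplane, divided by $\|y_I\|$. Write $|\kappa_{y,s}|$ for its mass, $\bar\kappa_{y,s}$ for its normalization, and $\kappa_y=\kappa_{y,0}$.

Let $\|x\|_\infty\le1/10$. Under $\mu_x$, condition on a regular support and on the coordinates in one of $I_1,I_2$. Then $\xi^Ty$ is log-concave with variance at least $c\ell^2$, so its density is at most $K/\ell$ by (F3). Consequently, for every $s$,

$$\int e^{-\xi^Tx}d\kappa_{y,s}\le\frac K\ell e^{\Psi(x)},\qquad(\kappa_{y,s})_{I_k}\le\frac K\ell e^{s+\Psi(y)}(\mu_y)_{I_k}, \tag{9}$$

where the subscript $I_k$ denotes a marginal.

**Lemma 4.** *Let $y=y_f^\pm$ and $|s|\le1$. Then $|\kappa_{y,s}|\asymp e^{\Psi(y)}/\ell\asymp\Lambda F/V$. Moreover, for every unit $z\in H$ with $\pm n_f^Tz\ge0$,*

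$$\bar\kappa_{y,s}\{\xi^Tz\le-c_0\}\ge c_0.$$

*The constant $c_0>0$ and the implied constants depend only on $\theta$.*

*Proof.* Let $\hat y=y/\|y\|$, and let $z_0\perp y$ be a unit vector. Put $\gamma_1=(\xi-m(y))^T\hat y$ and $\gamma_2=(\xi-m(y))^Tz_0$.

The characteristic function of each coordinate under $\mu_y$ has positive real part. Let $L_j$ be the logarithm of the characteristic function of the centered coordinate. Uniformly on bounded sets,

$$L_j(x+x')-L_j(x)-L_j(x')=-\psi''(y_j)xx'+O\big(|xx'|(|x|+|x'|)\big).$$

We have $\|\hat y\|_\infty\to0$, $\psi''(y_j)=v+o(1)$ and $\hat y^Tz_0=0$. Summing over $j$ gives, for fixed $a,b$,

$$\mathbb E_{\mu_y}e^{i(a\gamma_1+b\gamma_2)}=e^{-va^2/2}\,\mathbb E_{\mu_y}e^{ib\gamma_2}+o(1).$$

The same holds when the left side is restricted to regular rows.

Given a regular support, the characteristic function has modulus

$$\prod_{j:\ \xi_j>0}\Big(1+\frac{(a\hat y_j+bz_{0j})^2}{(1+y_j)^2}\Big)^{-1/2}\le\frac1{1+c(c|a|-|b|)_+^2}.$$

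Here each of $I_1,I_2$ contributes the square root of the right side. This bound is integrable in $a$.

On the hyperplane $\xi^Ty=s$, Lemma 3 gives $\gamma_1=o(1)$. Fourier inversion in $a$ and dominated convergence now yield

$$\|y\|e^{-s-\Psi(y)}\int e^{ib\gamma_2}d\kappa_{y,s}=(2\pi v)^{-1/2}\,\mathbb E_{\mu_y}e^{ib\gamma_2}+o(1).$$

Taking $b=0$ gives the mass.

By (F2), $\mu_y\{\gamma_2\le-c_1\}\ge c_1$, where $c_1$ depends only on $\theta$. The laws of $\gamma_2$ under $\mu_y$ are tight. Along any sequence of parameters for which they converge, Lévy's continuity theorem gives the same limit under $\bar\kappa_{y,s}$. Hence, uniformly for large $F$,

$$\bar\kappa_{y,s}\{\gamma_2<-c_1/2\}\ge c_1/2.$$

Now write $z=\sigma z_0+\sigma'\hat y$ with $\sigma\ge0$. On the hyperplane, (8) and Lemma 3 give

$$\xi^Tz=m(y)^Tz+\sigma\gamma_2+o(1)\le-\beta|n_f^Tz|+14\epsilon+\sigma\gamma_2.$$

Fix $\epsilon\le c_1/200$, and suppose $\gamma_2<-c_1/2$. If $\sigma\ge1/2$, the right side is at most $-c_1/8$. If $\sigma<1/2$, then $|n_f^Tz|\ge|y^Tz|-o(\ell)\to\infty$, and the same bound holds. Take $c_0=c_1/8$. ∎

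We record how distinct hyperplanes interact. Let $y$ be admissible, and let $y'$ be within distance $1/F$ of an admissible point. Strong convexity and Lemma 3 give

$$\Psi\big((y+y')/2\big)\le\Psi(y)+K-c\|y-y'\|^2.$$

Use this midpoint in (9) and in Chernoff's bound. For $|s|\le1$ we obtain

$$\bar\kappa_{y,s}\{\xi^Ty'\le1\}\le Ke^{-c\|y-y'\|^2},\qquad V\mu\{\xi^Ty<0,\ \xi^Ty'<0\}\le F^2e^{-c\|y-y'\|^2}. \tag{10}$$

Integrating (9) over $s<0$ bounds the expected number of rows that exclude $y$:

$$\lambda(y):=V\mu\{\xi^Ty<0\}\le KF. \tag{11}$$

Finally, for $g\ne f$, Lemma 3 gives $\nabla\Psi(y_f)^T(u_g-u_f)\le-\beta\ell^2/2$. Apply (9) with $x=y_f+c(u_g-u_f)$ and a small $c$. This gives

$$\bar\kappa_{y_f}\{\xi^Tu_g\le\xi^Tu_f\}\le Ke^{-c\ell^2}. \tag{12}$$

### C.4 Families of rows that hold a column in place

For a family $\Xi$ of $k$ rows, let $D(\Xi)$ be the $k$-dimensional volume of the parallelepiped spanned by their projections onto $H$, with $D(\emptyset)=1$. Call $\Xi=(\xi_1,\dots,\xi_d)$ a *basis for $(Y,f)$* if the following hold.

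- **(B1)** Each $\xi_i$ is regular for $y_f$ and has $\|\xi_i\|\le K\sqrt F$. For all $g\ne f$, we have $\xi_i^Ty_f=0<\xi_i^Ty_g$ and $\xi_i^Tu_f<\xi_i^Tu_g$.
- **(B2)** The vector $-n_f$ is a strictly positive combination of the $\Pi\xi_i$.
- **(B3)** $D(\Xi)\ge(c\sqrt F)^d$, and every subfamily of size at most $F/\log F$ has $D\ge1$.

A subfamily $\Xi^\circ$ of size $k$ satisfies $D(\Xi)\le D(\Xi^\circ)(K\sqrt F)^{d-k}$. Together with (B3), this gives

$$D(\Xi^\circ)\ge c^FF^{k/2}\qquad\text{and}\qquad D(\Xi^\circ)\ge F^{-Kk}. \tag{13}$$

**Lemma 5.** *For almost every $Y\in\mathcal G$ and every $f$, there is a symmetric probability density $q_{Y,f}$ with respect to $\kappa_{y_f}^{\otimes d}$ that is supported on bases. For each $0\le k\le d$, its marginal density on $k$ rows is at most $(KV/F)^k$.*

*Proof.* Draw $N=\lceil KF\rceil$ independent rows from $\bar\kappa_{y_f}$ conditioned on (B1). By (9), the mean of $\|\xi\|^2$ under $\bar\kappa_{y_f}$ is $O(F)$. With (10) and (12), this shows that the conditioning removes mass at most $c_0/2$. By Lemma 4 and (F1), with high probability,

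$$z\in H,\quad n_f^Tz\ge0,\quad\xi_i^Tz\ge-1\ \ (i\le N)\quad\Longrightarrow\quad\|z\|\le1/c_0. \tag{14}$$

Next, fix a subspace of dimension at most $1+F/\log F$. We claim that a row lies within distance one of it with probability at most $e^{-cF}$. By (9), it suffices to consider $\mu_y$, for $y=y_f$, on the larger of $I_1,I_2$. The support there has size at least $\theta F/4$, except with probability $e^{-cF}$. Given such a support, the density is at most $2^F$. The points of norm at most $K\sqrt F$ within distance one of the projected subspace have volume at most $K^FF^{-cF}$. This proves the claim.

Apply the claim to the span of $\mathbf 1$ and at most $F/\log F$ other rows. There are $e^{o(F)}$ choices, so with high probability every subfamily of size at most $F/\log F$ has $D\ge1$.

Assume both events. For $b$ uniform in $[0,1]^N$, maximize $n_f^Tz$ over $z\in H$ subject to $\xi_i^Tz\ge-b_i$. By (14), there is an optimal vertex of norm at most $1/c_0$. Linear programming duality gives $d$ independent active constraints $\Xi$ such that $-n_f$ is a nonnegative combination of their projections.

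For a given $\Xi$, this requires the corresponding entries of $b$ to lie in a set of volume at most $D(\Xi)(K/\sqrt F)^d$. There are at most $2^N$ choices of $\Xi$, and one of them always occurs. So some such $\Xi$ has $D(\Xi)\ge(c\sqrt F)^d$.

Select the first such family and order it uniformly at random. Condition on the two events above, and let $q_{Y,f}$ be the resulting density. The law of its first $k\ge1$ rows is at most

$$2\,\frac{N(N-1)\cdots(N-k+1)}{d(d-1)\cdots(d-k+1)}\,(2\bar\kappa_{y_f})^{\otimes k}\le K^k\bar\kappa_{y_f}^{\otimes k}.$$

Lemma 4 gives the marginal bounds.

It remains to make the combination strictly positive. Fix $y_f$ and $\Xi$. A zero coefficient puts $n_f$ in a finite union of proper subspaces of $H$. Since $w_f$ is normal to the other columns of $Y$, this happens only for a null set of those columns. By Fubini's theorem, (B2) holds almost surely for almost every $Y$. ∎

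We remove the exceptional $Y$ from $\mathcal G$. We also set $q_{Y,f}$ to zero on a null set, so that its support and marginal properties hold everywhere. The construction is jointly measurable in $Y$ and the rows.

### C.5 A weighted count and its mean

Put $\tilde C=\theta VC$. A *list* is an ordered choice of $Fd$ distinct row indices, divided into $F$ consecutive groups of size $d$. It selects families $\Xi_1,\dots,\Xi_F$ of rows of $\tilde C$.

If every $D(\Xi_f)>0$, each family has a unique common zero $y_f\in\mathcal A_f$, and so the list determines $Y$. Its weight is

$$\omega=1_{\mathcal G}(Y)\,\nu(Y)\prod_f\frac{e^{\lambda(y_f)}\,q_{Y,f}(\Xi_f)}{V^dD(\Xi_f)}.$$

All other lists have weight zero. Let $Z$ be the total weight of the lists with $\tilde CY\ge0$. By (6), (11), (B3) and Lemma 5,

$$(d!)^F\omega\le K^{F^2}R^{-\dim\mathcal N_-}\le\tfrac12(\log F)^{-F^2/5}. \tag{15}$$

We use the following form of the coarea formula. Fix $k$ rows $\Xi^\circ$ with $D(\Xi^\circ)>0$, and complete them to a family $\Xi$ of $d$ rows. Let $\varphi\ge0$ vanish unless $D(\Xi)>0$, the common zero $y\in\mathcal A_f$ is admissible, and the new rows are regular for it. Then

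$$\int\frac{\varphi(\Xi,y(\Xi))}{D(\Xi)}\,d\mu^{\otimes(d-k)}=\frac1{D(\Xi^\circ)}\int_{\mathcal A_f\cap(\Xi^\circ)^\perp}\int\varphi(\Xi,y)\,d\kappa_y^{\otimes(d-k)}\,dy. \tag{16}$$

Indeed, on that affine subspace the new linear constraints have Jacobian $D(\Xi)/D(\Xi^\circ)$.

Column normalization makes the rows of $\tilde C$ dependent. The next lemma removes this dependence.

**Lemma 6.** *Mark at most $2F^2$ rows of $\tilde C$, and denote them by $z$. Let $0\le\varphi(z)\le1$ vanish unless every marked row has norm at most $K\sqrt F$. Let $\mathcal H(z)$ be the union of the halfspaces $\{\xi^Ty<0\}$ over at most $2F$ admissible points $y$ depending on $z$. Then*

$$\mathbb E\big[\varphi(z);\ \text{the unmarked rows avoid }\mathcal H(z)\big]=(1+o(1))\int\varphi\,e^{-V\mu(\mathcal H)}\,d\mu^{\otimes}+O(e^{-cV^{1/3}}).$$

*Proof.* Let $\sigma_j$ be the $j$th column sum of the unmarked rows of $X$. Except with probability $O(e^{-cV^{1/3}})$, every $\sigma_j$ lies in $(1\pm\eta)\theta V$. Condition on unmarked rows with this property.

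Let $s_j$ be the $j$th column sum of $z$. Then $X_{ij}=\gamma_j\tilde C_{ij}$, where $\gamma_j=\sigma_j/(\theta V-s_j)=1+O(\eta)$ on the support of $\varphi$. If column $j$ of $z$ has $k_j$ nonzero entries, a change of variables shows that $z$ has density

$$\prod_j\gamma_j^{k_j}\,\frac{\theta V}{\theta V-s_j}\,e^{-(\gamma_j-1)s_j}=1+o(1)$$

with respect to the product law.

Define $\mathcal H^\pm$ by replacing each halfspace with $\{\xi^Ty<\pm K\eta\|\xi\|_1\}$. The avoidance event holds if the unmarked rows of $X$ avoid $\mathcal H^+$, and it implies that they avoid $\mathcal H^-$.

Irregular rows and rows with $\|\xi\|_1>F^2$ have negligible mass. Hence (9) gives $V\mu(\mathcal H^+\setminus\mathcal H^-)\le K\eta F^4+o(1)=o(1)$. Also $V\mu(\mathcal H)\le KF^2$ by (11). So both avoidance probabilities are $(1+o(1))e^{-V\mu(\mathcal H)}$. ∎

The additive error remains $o(1)$ when summed over the at most $V^{2F^2}$ pairs of lists.

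There are $(1+o(1))V^{Fd}$ lists. For a list of positive weight, its own rows are feasible by (B1), and (10) gives $V\mu(\mathcal H)=\sum_f\lambda(y_f)+o(1)$. Lemma 6 and (16) with $k=0$ yield

$$\mathbb EZ=(1+o(1))\,\nu(\mathcal G)+o(1)=1+o(1). \tag{17}$$

### C.6 The second moment

Consider two lists of positive weight, with configurations $Y,Y'$. By the last inequality in (B1), a row that they share belongs to the same family $f$ in both. Let $\Xi_f^\circ\subseteq\Xi_f$ be the shared rows, and let $k_f$ be their number. Given the first list and these subfamilies, there are at most $\prod_fd^{k_f}V^{d-k_f}$ second lists.

Let $J=\{f:\|y_f-y_f'\|\le r\}$. For large $K_1$, (10), (11) and Bonferroni's inequality give

$$V\mu(\mathcal H)\ge\sum_f\big(\lambda(y_f)+\lambda(y_f')\big)-KF|J|-o(1).$$

Apply Lemma 6, and integrate out the unshared rows of the second list using (16). By Lemma 5, family $f$ contributes a factor of at most

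$$\frac{d^{k_f}V^{d-k_f}}{V^d}\cdot\frac{(KV/F)^{k_f}}{D(\Xi_f^\circ)}\le\frac{K^{k_f}}{D(\Xi_f^\circ)}.$$

This factor is exactly one when $k_f=0$. Applying (16) to the first list as well, we obtain

$$\mathbb EZ^2\le o(1)+(1+o(1))\,\mathbb E_*\sum_J\sum_{(\Xi_f^\circ)}e^{KF|J|}\prod_f\frac{K^{k_f}}{D(\Xi_f^\circ)}\int\nu(Y')\,dY'. \tag{18}$$

Here $\mathbb E_*$ integrates $Y$ against $1_{\mathcal G}\nu$, and then draws the $\Xi_f$ independently with densities $q_{Y,f}$. The last integral is over $\prod_f(\mathcal A_f\cap(\Xi_f^\circ)^\perp)$, restricted to those $Y'\in\mathcal G$ whose set of close columns is $J$.

We now thicken this domain to full dimension. Add to each $y_f'$ a vector $\Delta_f$, uniform in a ball of the $k_f$-dimensional span of $\Pi\Xi_f^\circ$. The radius is $1$ for $f\in J$ and $F^{-3}$ otherwise. These directions are orthogonal to the domain, so $(Y',\Delta)\mapsto Y''=Y'+\Delta$ is injective and preserves volume. By Lemma 2(i),

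$$\nu(Y')\le(1+o(1))\,e^{KF|J|}\,\nu(Y'').$$

A $k$-dimensional ball of radius $a$ has volume at least $(a/\sqrt k)^k$. We bound the cost of the thickening for the two kinds of column.

*Close columns.* For $f\in J$, the first bound in (13) shows that $K^{k_f}/D(\Xi_f^\circ)$, divided by the volume of the ball, is at most $e^{KF}$. Summing over the $2^d$ subfamilies preserves a bound of this form. Also $\|y_f''-y_f\|\le2r$.

*Distant columns.* For $f\notin J$, the second bound in (13) makes the same ratio at most $F^{Kk_f}$. The point $y_f''$ is within $1/F$ of an admissible point, and $\|y_f''-y_f\|\ge r-1$. Every shared row satisfies $|\xi^Ty_f''|\le1$.

For fixed $Y$ and such a point $y_f''$, Lemma 5 and (10) bound the probability of this last condition by $(Ke^{-c(r-1)^2})^{k_f}$. Summing over subfamilies gives a factor of at most

$$\big(1+F^Ke^{-c(r-1)^2}\big)^d\le1+F^{-2},$$

provided that $K_1$ is large.

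The families are independent given $Y$, so these bounds multiply. Integrating over $Y''$ and using Lemma 2(ii), we get

$$\mathbb EZ^2\le o(1)+(1+o(1))\sum_J\Big(e^{KF}(KK_1/K_2)^{F/22}\Big)^{|J|}.$$

Choose $K_2$ so that the quantity in parentheses is at most $e^{-F}$. The sum is then at most $(1+e^{-F})^F=1+o(1)$. With (17), this shows that $Z\to1$ in probability.

### C.7 Both linear programs keep the column

Take a list of positive weight that is counted by $Z$. For $x\in\tau_fQ\setminus\{y_f\}$, the numbers $\xi^T(x-y_f)$ with $\xi\in\Xi_f$ are nonnegative and not all zero. By (B2), $w_f^Tx<1$.

Let $Z'$ be the total weight of the counted lists for which $w_f^Tx\le-1$ for some $f$ and some $x\in\tau_fQ$. For such a list, convexity gives a feasible point with $w_f^Tx=-1$. That point has the form $x=y_f^-+z$, with $z\in H$ and $n_f^Tz=0$.

We bound $\mathbb EZ'$ by repeating the proof of (17). As in Lemma 6, fix the marked rows, and condition the unmarked rows of $X$ on avoiding $\mathcal H^-$. They remain independent. Let $\mathcal B_f$ be the set of rows outside $\mathcal H^-$ that are regular for $y_f^-$ and satisfy

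$$-1\le\xi^Ty_f^-\le-\tfrac12,\qquad\|\xi\|_1\le F^2.$$

By Lemma 4 and (10), $V\mu(\mathcal B_f)$ is at least $\Lambda F$ times a constant depending only on $\theta$. Moreover, for each $z$ as above, the halfspace $\{\xi^Tz\le-c_0\|z\|\}$ has conditional mass at least $c_0/2$ in $\mathcal B_f$.

Since $c_0$ does not depend on $\Lambda$, we can fix $\Lambda$ so large that Chernoff's bound and (F1) apply. With probability at least $1-2e^{-F}$, every such halfspace then contains a sampled row $\xi\in\mathcal B_f$. The corresponding row $\tilde\xi$ of $\tilde C$ satisfies

$$\tilde\xi^T(y_f^-+z)\le-\tfrac12-c_0\|z\|+K\eta F^2\big(\|y_f^-\|+\|z\|\big)<0.$$

So no point of this form is feasible. A union bound over $f$ gives $\mathbb EZ'\le KFe^{-F}+o(1)=o(1)$.

Hence $Z-Z'\ge1/2$ with high probability. Every list that contributes to $Z-Z'$ gives a trap $A=Y\operatorname{Diag}(\tau_f)^{-1}$.

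It remains to count distinct traps. With high probability every column of $X$ has more than $F$ nonzero entries. On that event, the change of variables in Lemma 6 shows that any $F$ rows of $\tilde C$ have a law that is absolutely continuous with respect to $\mu^{\otimes F}$. So almost surely no regular row outside $\Xi_f$ vanishes at $y_f$, and each $Y$ arises from at most $(d!)^F$ lists of positive weight.

By (15), there are at least $(\log F)^{F^2/5}$ traps. They are distinct up to column permutation, because the direction of $a_f$ is closer to $u_f$ than to any other $u_g$.

The bound on $\|a_f\|_\infty/\|a_f\|$ follows from (7) and Lemma 3. Since $\|a_f\|=\|y_f\|/\tau_f\le K/\ell$, Hadamard's inequality gives the bound on $|\det A|$. **Q.E.D.**

## D Proof of Theorem 2

The hypothesis on $V$ allows us to use (2) with $\varepsilon=c(1-\theta)^{F/2}$, for any fixed $c>0$. Let $s=\lfloor F/2\rfloor-3$. We first establish two properties of every $x\in Q$.

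*(a) Any $s$ coordinates of $x$ have a nonnegative sum.* Otherwise, require $\xi$ to vanish on all other coordinates and apply (3). This gives $\mu\{\xi^Tx'<0\}\ge c_2(1-\theta)^{F-s}$, contradicting (2).

*(b) $\|x\|_1\le7/4$.* Otherwise the positive mass of $x$ is less than $11/3$ times its negative mass. Let $\mu'$ be the law of a row whose entries are doubled where $x_j<0$ and halved elsewhere. By (3), $\mu'\{\xi^Tx'<0\}\ge c_2$.

For one exponential entry, the $5/4$-th moment of the likelihood ratio is $\frac83\,2^{-5/4}$ or $\frac49\,2^{5/4}$. Both are less than $9/8$. Thus $\int(d\mu'/d\mu)^{5/4}d\mu\le(1+\theta/8)^F$, and Hölder's inequality gives

$$\mu\{\xi^Tx'<0\}\ge c_2^5(1+\theta/8)^{-4F}\ge c_2^5(1-\theta)^{F/2}.$$

This again contradicts (2).

Since $Q$ spans $\mathbb R^F$, every update keeps $A$ nonsingular. After the first sweep all columns are vertices of $Q$, and every later change strictly increases $|\det A|$. So the algorithm terminates. At termination, the rows $w_f^T$ of $A^{-1}$ satisfy $|w_f^Tx|\le1$ on $Q$. In particular, $w_f\in[-1,1]^F$.

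Permute the columns so that $a_f=e_f$ for $f\notin J$, while no $a_f$ with $f\in J$ is a coordinate vector. Fix $f\in J$. Then $w_f$ vanishes outside $J$. The vertex $a_f$ has a negative entry, because $Q$ contains the unit simplex. By (a), all its entries other than the $s$ smallest are positive.

The vector $u=(\mathbf 1-w_f)/2$ lies in $[0,1]^F$ and satisfies $u^Ta_f=0$. If $\mathbf 1^Tu>s$, then (a) would give $u^Ta_f>0$. Therefore

$$\mathbf 1^Tw_f\ge F-2s\ge6.$$

Let $\mathbf 1_J$ be the indicator vector of $J$. By (b),

$$2-\mathbf 1_J^Ta_f=(w_f+\mathbf 1-\mathbf 1_J)^Ta_f\le\|a_f\|_1\le7/4,$$

so $\mathbf 1_J^Ta_f\ge1/4$. Combining the two bounds,

$$|J|=\mathbf 1_J^TAA^{-1}\mathbf 1=\sum_{f\in J}(\mathbf 1_J^Ta_f)(\mathbf 1^Tw_f)\ge\tfrac32|J|.$$

Hence $J$ is empty, and the algorithm returns the true topics. **Q.E.D.**
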